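# EpiClip: An Exact Bandit Reduction for Critic-Free Multi-Turn RL

Claude

*Autonomous unpublished manuscript*

## Abstract

Critic-free policy optimization is best understood for bandits. A multi-turn agent also receives random feedback that it cannot choose, so an episode cannot simply be treated as an arm.

We show that an exact bandit reduction exists when clipping is applied to the likelihood ratio of the whole episode. In every finite environment with rewards in $[0,1]$, a policy determines one bandit whose arms are deterministic policies. Our objective, **EpiClip**, reproduces the bounded-ratio update on that bandit when it is maximized exactly over the history-dependent policies in the clipping range. This gives the entire learning curve in closed form, and no sequence of policies obeying the same ratio bounds has a higher return at any iteration. If the base policy covers an optimal policy with likelihood ratio at most $C$, then $O(\log(C/\delta))$ exact updates with a fixed clipping range reach accuracy $\delta$, for any number of turns.

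For arbitrary inexact updates, we bound the last iterate using only on-policy objective errors and the coverage of the base policy. The bound has no horizon factor and can hold with equality. Suppose each update is an empirical maximizer over $N$ candidates, one of which nearly maximizes the population objective. Then a clipping schedule tuned to $C$ needs $\widetilde O(C\log N/\delta^2)$ episodes, which is optimal in $C$ and $\delta$ up to logarithms. No critic, KL penalty or state reset is used. We do not bound the computation inside an update.

## 1 Introduction

Language-model agents are commonly trained by sampling episodes, scoring their outcomes, and maximizing a clipped objective. **PPO** (Schulman et al., 2017) uses a critic to form this objective. **GRPO** (Shao et al., 2024) and **GSPO** (Zheng et al., 2025) replace the critic by a group mean.

Hu et al. (2026) asked whether a critic-free method can retain convergence guarantees over many turns. Their method, **SeeUPO**, treats the turns as cooperating bandit agents and updates them from last to first. Its guarantee is asymptotic and assumes exact updates with a separate policy for each turn. Quantitative guarantees in terms of the base model have since appeared for contextual bandits (Huang et al., 2026) and for deterministic transitions (Cao et al., 2026).

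We pursue the idea behind SeeUPO: *can clipped learning in a stochastic multi-turn environment be made exactly equivalent to learning in a bandit?* There are two obstacles. A high-reward episode may owe its reward to luck, which no policy can reproduce. An optimal early action may also look bad until later turns improve, and may be discarded before they do.

Both obstacles disappear for an objective that clips the **product** of the turn ratios. The proof uses one backward pass, which adds distributions where the agent moves and averages quantiles where the environment moves. We call its output the **value profile** of the policy. One update applies an explicit scalar map to this profile, regardless of the environment.

**Contributions.** All results concern finite environments with episode reward in $[0,1]$.

- **Exact reduction and optimality.** We solve the dynamics of exact updates in closed form. They are optimal, on every instance and at every iteration, among all policy sequences with the same episode-ratio bounds (Theorems 1 and 2).
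- **Sharp error propagation.** We bound the return of the last policy in an arbitrary sequence by its on-policy objective errors. Errors are amplified by at most the base coverage $C$. Nothing is assumed about the coverage of later iterates, and parameters may be shared across turns (Theorem 3).
- **Horizon-free sample complexity.** Assuming approximate closure of the policy class and an empirical maximization oracle, we obtain the optimal dependence on $C$ and $\delta$, up to logarithms (Theorem 4).

**Organization.** Section 2 fixes the model, and Section 3 reviews existing guarantees. Section 4 presents the method, Section 5 works through an example, and Section 6 concludes. Formal statements and proofs are in the appendices.

## 2 Preliminaries

### 2.1 Environments and Plans

An environment is a finite rooted tree of histories. At a **decision node** the agent chooses a child, which may be a token or a complete response. At a **chance node** $v$ the environment chooses child $c$ with probability $P(c\mid v)>0$. Prompts and tool outputs are chance moves. A leaf $\tau$ is an episode and yields a random reward $R\in[0,1]$ with mean $r(\tau)$.

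Policies may depend on the whole history. Let $P(v)$ and $x_\pi(v)$ be the products of the environment's and the policy's probabilities along the path to $v$. Then
$$p_\pi(\tau)=P(\tau)x_\pi(\tau),\qquad J(\pi)=\sum_\tau p_\pi(\tau)r(\tau),\qquad J^*=\max_\pi J(\pi).$$

Following the sequence form of von Stengel (1996), a **plan** is a nonnegative function $x$ on the nodes with $\sum_c x(c)=x(v)$ at decision nodes and $x(c)=x(v)$ at chance nodes. Its mass $|x|$ is its value at the root. Plans form a convex cone. Every plan of mass one comes from a policy: set $\pi(c\mid v)=x(c)/x(v)$ wherever $x(v)>0$.

### 2.2 Episode Ratios and Coverage

For an old policy $\pi$ and a candidate $\pi'$, the **episode ratio** is
$$Z(\tau)=\frac{p_{\pi'}(\tau)}{p_\pi(\tau)}=\prod_t\frac{\pi'(a_t\mid h_t)}{\pi(a_t\mid h_t)} .$$
It is not normalized by length, and $\mathbb E_\pi Z\le1$. A clipping range $0\le\ell<1<u$ defines the neighbourhood
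$$\mathcal N(\pi)=\{\pi':\ \ell p_\pi\le p_{\pi'}\le u\,p_\pi\}.$$

Fix a base policy $\pi_0$. For a comparator $\pi^*$ and $C\ge1$, the **uncovered mass** is
$$\mathcal E_C(\pi^*)=\sum_\tau\big(p_{\pi^*}(\tau)-Cp_{\pi_0}(\tau)\big)_+ .$$
We say that $\pi^*$ is **$C$-covered** if this quantity is zero.

## 3 Analysis

### 3.1 Existing Guarantees

**Table 1.** Closest guarantees.

| Work | Environment | Guarantee | Notes |
|---|---|---|---|
| Hu et al. (2026) | Sequential bandit agents | Asymptotic | Exact, separate turn policies |
| Li et al. (2026) | Multi-turn | Asymptotic | State resets; exploration assumed |
| Kakade and Langford (2002); Bagnell et al. (2003) | Stochastic MDP | Polynomial in horizon | Samples from a fixed covering distribution |
| Ao et al. (2026) | Stochastic MDP | Monotonic improvement | Per-state ratio bounds |
| Pang et al. (2025) | Text generation | Stationarity | Capped trajectory ratio |
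| Huang et al. (2026) | Contextual bandit | Polynomial samples and gradient steps | KL reference resets; linear softmax policies |
| Cao et al. (2026) | Deterministic transitions | Finite sample | Off-policy data; KL penalty |
| **This paper** | Stochastic multi-turn | Exact curve; horizon-free error and sample bounds | Sample bound needs closure and an oracle |

Huang et al. show that REINFORCE can lose coverage of the best response exponentially while its return increases. They avoid this with successive KL-regularized problems. Cao et al. observe that the pathwise identity underlying their own KL analysis fails under stochastic transitions. They also set trajectory ratios aside because of their variance at long horizons.

For a single decision, the best bounded-ratio update is a known threshold rule. It is the quantilizer of Taylor (2016) when $\ell=0$, and the rule of Ao et al. in general. Our Lemma 1 is an ordered form of the decomposition of Kuhn (1953), and is essentially the greedy construction of Bein, Brucker and Tamir (1985) for series-parallel flows. Lemma 2 is in the spirit of the link between order preservation and $L^1$ contraction due to Crandall and Tartar (1980). Our contribution is to solve the iterated dynamics and to prove their optimality and stability.

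### 3.2 Summary: What the Reduction Requires

Two observations guide the design.

- **The usual clipped objective can discard an optimal action.** With the mean-reward baseline and exact tabular maximization, turn-by-turn clipping gets stuck in a three-turn environment, under every update order. Moving the same objective to the episode level also deletes an optimal action (Proposition 1, Appendix E).
- **The neighbourhood must be a ratio interval.** Among $f$-divergence balls, only ratio intervals always give the same one-step optimum in the environment and in the bandit constructed below (Proposition 2, Appendix F).

## 4 Method

### 4.1 Theoretical Framework: Episode-Level Clipping

**Bandit Modeling.** A *staircase* is a nonincreasing, right-continuous function $F:[0,\infty)\to[0,\infty)$ with finitely many values and bounded support. Its transpose $F^\dagger(w)=\operatorname{Leb}\{\lambda:F(\lambda)>w\}$ is again a staircase, and
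$$w<F(\lambda)\iff\lambda<F^\dagger(w). \tag{1}$$
In particular $F^{\dagger\dagger}=F$.

> **Definition 1 (Value Profile).** For a plan $x$, define staircases $S_v$ and $q_v=S_v^\dagger$ backward from the leaves:
> $$\begin{aligned}
> S_\tau(\lambda)&=x(\tau)\,\mathbf 1[\lambda<r(\tau)] &&\text{at a leaf},\\
> S_v&=\textstyle\sum_c S_c &&\text{at a decision node},\\
> q_v&=\textstyle\sum_c P(c\mid v)\,q_c &&\text{at a chance node}.
> \end{aligned}$$
> Write $S^x$ for the staircase at the root, and $S_\pi,q_\pi$ for the root staircases of $x_\pi$.

Lemma 1 shows that $\pi$ is a uniform mixture of deterministic policies $\sigma_w$, $0\le w<1$, with returns $q_\pi(w)$. Grouping equal returns gives a bandit $\mathcal B(\pi)$ in which $S_\pi(\lambda)$ is the probability of playing an arm worth more than $\lambda$. The profile is used only in the analysis.

**Policy Update.** For a parameter $\kappa\ge0$, EpiClip maximizes
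$$\Phi_\pi(\pi')=\mathbb E_\pi\Big[R\min(Z,u)-(1+\kappa-R)(\ell-Z)_+\Big]. \tag{2}$$
The integrand is bounded, and $\Phi_\pi=J$ on $\mathcal N(\pi)$. **When $\ell=0$, this is the ordinary PPO objective applied to the episode ratio, with the raw reward as the advantage.**

For $\ell>0$, let $\hat A$ be the reward minus its mean for the prompt. Take $\kappa=0$ and $p_{\pi'}\ll p_\pi$. Up to a constant, the two objectives are
$$\begin{aligned}
\text{PPO:}\quad&\mathbb E_\pi\big[Z\hat A-\hat A_+(Z-u)_+-\hat A_-(\ell-Z)_+\big],\\
\text{EpiClip:}\quad&\mathbb E_\pi\big[Z\hat A-R\,(Z-u)_+-(1-R)(\ell-Z)_+\big].
\end{aligned}$$
Thus EpiClip measures its penalty weights from the ends of the reward range. Stronger penalties outside the clipping range were proposed earlier by Wang et al. (2019). SeeUPO already computes products of turn ratios, but clips only the current factor.

**Theoretical Guarantees.** Define
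$$\varphi(s)=\min\{us,\ 1-\ell(1-s)\},\qquad 0\le s\le1 .$$
This is the largest probability that one bounded-ratio step can give to a set of arms of probability $s$. It is concave and nondecreasing, with $\varphi(0)=0$ and $\varphi(1)=1$.

The objective always has a maximizer in $\mathcal N(\pi)$, and every such maximizer has profile $\varphi\circ S_\pi$ (Theorem 1). After $K$ such updates,
$$J(\pi_K)=\int_0^1\varphi^{\circ K}\big(S_{\pi_0}(\lambda)\big)\,d\lambda. \tag{3}$$
No sequence with $\pi_k\in\mathcal N(\pi_{k-1})$ does better, even if it is planned with full knowledge of the environment (Theorem 2).

Now let $[\ell,u]=[1-\epsilon,1+\epsilon]$, and suppose each update comes within $\xi$ of the maximum of (2) over all policies. For every $\pi^*$ and every $C\ge1$, Corollary 1 gives
$$J(\pi^*)-J(\pi_K)\le\mathcal E_C(\pi^*)+C(1+\epsilon)^{-K}+(K+C/\epsilon)\,\xi. \tag{4}$$
Here the iterates need not satisfy the ratio bounds, and they may assign zero probability to episodes of $\pi^*$.

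### 4.2 Practical Methods

> **Algorithm 1: EpiClip with a Clipping Schedule**
>
> **Input:** $\pi_0$, $\epsilon\in(0,1]$, $C\ge1$, iteration count $K$, batch size $n$.
>
> 1. Set $m_0=1/C$.
> 2. For $k=1,\dots,K$:
>    1. **Clipping range.** Set $u_k=1+\epsilon$ and $\ell_k=1-\epsilon m_{k-1}$.
>    2. **Data collection.** Draw $n$ independent episodes from $\pi_{k-1}$.
>    3. **Policy update.** Choose $\pi_k$ in a candidate class $\Pi_k$ to maximize the sample mean of $R\min(Z,u_k)-(2-R)(\ell_k-Z)_+$.
>    4. Set $m_k=m_{k-1}+\epsilon m_{k-1}(1-m_{k-1})$.
> 3. **Return** $\pi_K$.

This is (2) with $\kappa=1$. The narrow initial lower range keeps the variance small while good arms are still rare. If each class has at most $N$ members and contains a sufficiently accurate maximizer, then $\widetilde O(C\log N/\delta^2)$ episodes suffice to compete with every $C$-covered policy, for constant $\epsilon$ (Theorem 4).

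## 5 Example

Consider one prompt and three turns. The first turn has a single response, after which the episode ends with reward $0$ with probability $1/2$. Otherwise the agent chooses *quit* or *try*. After *try*, the environment shows $A$ or $B$ with equal probability.

| Node | Action | Outcome | Base probability |
|---|---|---|---|
| Turn 2 | quit | reward $1/2$ | $7/8$ |
| Turn 2 | try | $A$ or $B$ | $1/8$ |
| $A$ | solve | reward $1$ | $1/100$ |
| $A$ | settle | reward $0.3$ | $99/100$ |
| $B$ | safe | reward $0.2$ | $1/2$ |
| $B$ | gamble | Bernoulli$(0.1)$ reward | $1/2$ |

The optimal policy plays *try*, *solve* and *safe*, and $J^*=0.3$. Definition 1 gives four arms with returns $0.3,\ 0.25,\ 0.125,\ 0.1$ and probabilities $\frac1{800},\frac{700}{800},\frac{49}{800},\frac{50}{800}$. With $\psi=\varphi^{\circ K}$, formula (3) reads
$$J(\pi_K)=0.1+0.025\,\psi\big(\tfrac{750}{800}\big)+0.125\,\psi\big(\tfrac{701}{800}\big)+0.05\,\psi\big(\tfrac1{800}\big).$$
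For $\ell=0$ and $u=1.2$, the policy is optimal after 37 updates. Exact turn-by-turn clipping with the mean baseline and range $[0.8,1.2]$ stays at return $0.25$ forever (Appendix E).

## 6 Conclusions

Exact episode-level clipping in a finite stochastic environment has the dynamics of a single bandit. The reduction identifies the best possible learning curve under episode-ratio bounds. It also converts on-policy errors into a global guarantee with no dependence on the number of turns.

**Limitations and Future Work.** Update errors are measured against the best history-dependent policy. Parameter sharing is therefore allowed, but its approximation cost enters the bound, and representing the optimal policy alone does not make that cost small. The coverage $C$ concerns whole episodes and can be exponential in the horizon for a poor base model. Unlike Huang et al. (2026), we do not count gradient steps. We report no experiments. Bounding the cost of maximizing (2) for specific architectures is the main remaining question.

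## References

- Y. Ao, L. Chen, B. D. Lee, A. S. Wahd, A. Czarnobai, P. Fürnstahl, B. Schölkopf, A. Krause (2026). Bounded ratio reinforcement learning. arXiv:2604.18578.
- J. A. Bagnell, S. Kakade, A. Y. Ng, J. Schneider (2003). Policy search by dynamic programming. *NIPS*.
- W. W. Bein, P. Brucker, A. Tamir (1985). Minimum cost flow algorithms for series-parallel networks. *Discrete Applied Mathematics* 10, 117–124.
- L. Bottou et al. (2013). Counterfactual reasoning and learning systems. *JMLR* 14.
- H. Cao, Y. Yuan, T. Xie (2026). Anatomy of off-policy policy gradient: importance sampling, KL regularization, and baselines. arXiv:2610.25725.
- M. G. Crandall, L. Tartar (1980). Some relations between nonexpansive and order preserving mappings. *Proc. AMS* 78.
- T. Hu, Q. Fu, Y. Chen, Z. Liu, B. Ding (2026). SeeUPO: sequence-level agentic-RL with convergence guarantees. arXiv:2602.06554.
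- A. Huang, N. Jiang, S. M. Kakade, S. Malladi, A. Krishnamurthy, D. J. Foster (2026). A theory of policy optimization in post-training: coverage collapse and reference resets. arXiv:2611.14467.
- S. Kakade, J. Langford (2002). Approximately optimal approximate reinforcement learning. *ICML*.
- H. W. Kuhn (1953). Extensive games and the problem of information. *Contributions to the Theory of Games II*.
- Y. Li, Z. Cao, J. Qiao, S. Hu (2026). RTPO: reverse-turn policy optimization for stabilizing agentic RL training. arXiv:2608.18682.
- S. Mannor, J. N. Tsitsiklis (2004). The sample complexity of exploration in the multi-armed bandit problem. *JMLR* 5.
- L. Pang et al. (2025). TIC-GRPO: provable and efficient optimization for reinforcement learning from human feedback. arXiv:2508.02833.
- J. Schulman et al. (2017). Proximal policy optimization algorithms. arXiv:1707.06347.
- Z. Shao et al. (2024). DeepSeekMath. arXiv:2402.03300.
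- J. Taylor (2016). Quantilizers: a safer alternative to maximizers for limited optimization. *AAAI Workshop on AI, Ethics, and Society*.
- B. von Stengel (1996). Efficient computation of behavior strategies. *Games and Economic Behavior* 14.
- Y. Wang, H. He, X. Tan (2019). Truly proximal policy optimization. *UAI*.
- C. Zheng et al. (2025). Group sequence policy optimization. arXiv:2507.18071.

## Appendix A: Properties of Value Profiles

This appendix proves the two lemmas behind the reduction. Unmarked integrals are over $\lambda\in[0,1]$.

By (1), $S_v\le x(v)$ is equivalent to $q_v=0$ on $[x(v),\infty)$, and $q_v\le1$ is equivalent to $S_v=0$ on $[1,\infty)$. Both bounds therefore hold by induction. Also $S^{ax}=aS^x$ for $a\ge0$, because $(aF)^\dagger(w)=F^\dagger(w/a)$ for $a>0$.

> **Lemma 1 (Ordered Decomposition).** For every policy $\pi$ there are deterministic policies $\sigma_w$, piecewise constant in $w\in[0,1)$, such that
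> $$p_\pi=\int_0^1p_{\sigma_w}\,dw,\qquad J(\sigma_w)=q_\pi(w).$$
> In particular $J(\pi)=\int S_\pi$.

*Proof.* Let $x=x_\pi$. For each node $v$ we construct deterministic policies on its subtree, indexed by $w\in[0,x(v))$ and constant on finitely many half-open intervals, with two properties:

1. The policy with index $w$ has expected reward $q_v(w)$ from $v$.
2. For each leaf $\tau$ below $v$, the indices whose policy takes all the agent's actions on the path from $v$ to $\tau$ have total length $x(\tau)$.

At a leaf, use the empty policy. At a chance node, all children have the same index interval. Use index $w$ in whichever child the environment selects. Both properties follow.

At a decision node, prefix the policies of child $c$ with the action $c$. The intervals from all children have total length $x(v)$. Arrange them on $[0,x(v))$ in nonincreasing order of expected reward. Property 2 is unaffected. The indices with expected reward above $\lambda$ have total length $\sum_cS_c(\lambda)=S_v(\lambda)$. The sorted reward function is therefore $S_v^\dagger=q_v$.

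The two properties at the root give the decomposition. Finally, $\int_0^1q_\pi\,dw=\int S_\pi$ by (1). ∎

> **Lemma 2 (Comparison).** For any plans $x,y$, not necessarily of equal mass,
> $$\int(S^x-S^y)_+\le\sum_\tau P(\tau)\,r(\tau)\,\big(x(\tau)-y(\tau)\big)_+, \tag{5}$$
> $$\int\big((|x|-S^x)-(|y|-S^y)\big)_+\le\sum_\tau P(\tau)\,(1-r(\tau))\,\big(x(\tau)-y(\tau)\big)_+. \tag{6}$$

*Proof.* **Step 1 (Upper Tails).** Let $D_v$ be the area of the set $\{(\lambda,w):S^y_v(\lambda)\le w<S^x_v(\lambda)\}$. By (1) and Fubini's theorem,
$$D_v=\int(S^x_v-S^y_v)_+=\int_0^\infty(q^x_v-q^y_v)_+\,dw .$$
At a leaf, $D_\tau=r(\tau)(x(\tau)-y(\tau))_+$. At a decision node, the first expression gives $D_v\le\sum_cD_c$. At a chance node, the second gives $D_v\le\sum_cP(c\mid v)D_c$. Expanding from the root proves (5).

**Step 2 (Reflection).** Let tildes denote the staircases for the rewards $1-r$. We claim that, for almost all $\lambda\in(0,1)$ and $w\in(0,x(v))$,
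$$\tilde S_v(1-\lambda)=x(v)-S_v(\lambda),\qquad \tilde q_v(x(v)-w)=1-q_v(w).$$
The two identities are equivalent. Each says that the half-turn of the rectangle $(0,1)\times(0,x(v))$ maps the region under $\tilde S_v$ onto the complement of the region under $S_v$, up to a null set.

They hold at leaves. Summation at a decision node preserves the first, and averaging at a chance node preserves the second. This proves the claim. Applying (5) to the rewards $1-r$ now gives (6). ∎

## Appendix B: Exact Reduction and Optimality of EpiClip

> **Theorem 1 (One-Step Reduction).** Let $0\le\ell<1<u$ and $\kappa\ge0$. For all policies $\pi,\pi'$:
>
> 1. **(Objective bound)** $\Phi_\pi(\pi')\le\int\min\{S_{\pi'},\varphi(S_\pi)\}$.
> 2. **(Dominance)** If $\pi'\in\mathcal N(\pi)$, then $S_{\pi'}\le\varphi(S_\pi)$.
> 3. **(Attainment)** The maximum of $\Phi_\pi$ over all policies is $\int\varphi(S_\pi)$, and it is attained in $\mathcal N(\pi)$.
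>
> Consequently,
> $$\int\big(\varphi(S_\pi)-S_{\pi'}\big)_+\le\max\Phi_\pi-\Phi_\pi(\pi'), \tag{7}$$
> and every maximizer in $\mathcal N(\pi)$ has profile exactly $\varphi(S_\pi)$.

*Proof.* Write $p,S$ for the quantities of $\pi$, and $p',S'$ for those of $\pi'$.

**Step 1 (Excess Profile).** By the definition of $\varphi$,
$$(S'-\varphi(S))_+\le(S'-uS)_++\big(\ell(1-S)-(1-S')\big)_+ .$$
Apply (5) to the pair $(x_{\pi'},ux_\pi)$ and (6) to the pair $(\ell x_\pi,x_{\pi'})$. This gives
$$\int(S'-\varphi(S))_+\le W:=\sum_\tau\Big[r\,(p'-up)_++(1-r)(\ell p-p')_+\Big].$$
If $\pi'\in\mathcal N(\pi)$, then $W=0$. Part 2 follows by right-continuity.

**Step 2 (Objective Bound).** Since $\kappa\ge0$,
$$\Phi_\pi(\pi')\le\sum_\tau\Big[r\min(p',up)-(1-r)(\ell p-p')_+\Big]=J(\pi')-W .$$
Leaves with $p(\tau)=0$ contribute zero to this sum, so no support condition is needed. Using $J(\pi')=\int S'$ and Step 1 proves part 1.

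**Step 3 (Attainment).** Take the policies $\sigma_w$ of Lemma 1. Let $\pi^+$ have the plan $\int_0^1x_{\sigma_w}\varphi'(w)\,dw$, which has mass one. Since $\varphi'\in\{\ell,u\}$ almost everywhere, $\pi^+\in\mathcal N(\pi)$. By (1),
$$\Phi_\pi(\pi^+)=J(\pi^+)=\int_0^1q_\pi(w)\varphi'(w)\,dw=\int_0^1\!\!\int_0^{S(\lambda)}\varphi'(w)\,dw\,d\lambda=\int\varphi(S).$$
Together with part 1, this proves part 3. Subtracting part 1 from part 3 gives (7). The final assertion follows from (7) and part 2. ∎

From now on, iteration $k$ may use its own range $[\ell_k,u_k]$, with corresponding $\varphi_k$, $\mathcal N_k$ and $\Phi^k$. Write $S_k=S_{\pi_k}$ and $\psi_k=\varphi_k\circ\cdots\circ\varphi_1$, with $\psi_0$ the identity.

> **Theorem 2 (Optimal Learning Curve).** Fix any $\pi_0$ and any clipping schedule. For every $K$:
>
> 1. **(Upper bound)** If $\pi_k\in\mathcal N_k(\pi_{k-1})$ for all $k$, then $J(\pi_K)\le\int\psi_K(S_0)$.
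> 2. **(Exact updates)** If each $\pi_k$ maximizes $\Phi^k_{\pi_{k-1}}$ over all policies, then $J(\pi_k)$ is nondecreasing and $J(\pi_K)\ge\int\psi_K(S_0)$. Equality holds whenever the maximizers are chosen in the neighbourhoods.
> 3. **(One fixed bandit)** Let $\sigma_w$ decompose $\pi_0$ as in Lemma 1. The mixtures $p_{\pi_k}=\int_0^1p_{\sigma_w}\,d\psi_k(w)$ form a sequence of exact maximizers in the neighbourhoods.

*Proof.* **Step 1 (Upper Bound).** Dominance gives $S_k\le\varphi_k(S_{k-1})$. Each $\varphi_k$ is nondecreasing, so $S_K\le\psi_K(S_0)$. Integrate.

**Step 2 (Exact Updates).** Inequality (7) gives $S_k\ge\varphi_k(S_{k-1})\ge S_{k-1}$. Iterate and integrate. Equality in the neighbourhoods follows from Step 1.

**Step 3 (Fixed Arms).** The functions $\psi_k$ are piecewise linear, with $\ell_k\psi'_{k-1}\le\psi'_k\le u_k\psi'_{k-1}$ almost everywhere. Hence $\pi_k\in\mathcal N_k(\pi_{k-1})$. The calculation in Step 3 of Theorem 1 gives $\Phi^k_{\pi_{k-1}}(\pi_k)=J(\pi_k)=\int\psi_k(S_0)$. By Step 1, this is at least $\int\varphi_k(S_{k-1})$, which is the maximum of the objective. ∎

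## Appendix C: Propagation of On-Policy Errors

> **Theorem 3 (Sharp Error Propagation).** Let $\pi_0,\dots,\pi_K$ be arbitrary policies, and define
> $$\xi_k=\max_{\pi'}\Phi^k_{\pi_{k-1}}(\pi')-\Phi^k_{\pi_{k-1}}(\pi_k),$$
> with the maximum over all policies. For $C\ge1$, put $C_k=1/\psi_k(1/C)$, so that $C=C_0\ge C_1\ge\cdots\ge1$.
>
> 1. **(Bound)** For every policy $\pi^*$,
> $$C_K\,J(\pi_K)\ \ge\ J(\pi^*)-\mathcal E_C(\pi^*)-\sum_{k=1}^KC_k\,\xi_k. \tag{8}$$
> 2. **(Sharpness)** Let $\kappa=0$. For every $C$, every schedule, and all numbers $\xi_k\ge0$ with $\sum_kC_k\xi_k\le1$, some environment, policy sequence and comparator have these errors and give equality in (8).

*Proof.* Define $D_k=\int(S_{\pi^*}-C_kS_k)_+$.

**Step 1 (Initialization).** Inequality (5) for the pair $(x_{\pi^*},Cx_{\pi_0})$ gives $D_0\le\mathcal E_C(\pi^*)$.

**Step 2 (A Scalar Inequality).** For $s,t\in[0,1]$,
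$$\big(t-C_k\varphi_k(s)\big)_+\le\big(t-C_{k-1}s\big)_+ .$$
If $s\ge1/C_{k-1}$, then $C_k\varphi_k(s)\ge1$ and the left side is zero. If $s<1/C_{k-1}$, concavity and $\varphi_k(0)=0$ give $C_k\varphi_k(s)\ge C_{k-1}s$.

**Step 3 (Recursion).** By Step 2 and (7),
$$D_k\le\int\big(S_{\pi^*}-C_k\varphi_k(S_{k-1})\big)_++C_k\int\big(\varphi_k(S_{k-1})-S_k\big)_+\le D_{k-1}+C_k\xi_k .$$
Since $J(\pi^*)-C_KJ(\pi_K)\le D_K$, this proves (8).

**Step 4 (Sharpness).** Give prompt $j\in\{1,\dots,K\}$ probability $C_j\xi_j$, and give prompt $0$ the remaining probability. Omit prompts of probability zero. Each prompt has a good response with reward $1$ and a bad response with reward $0$. Let $\pi_k$ choose the good response with probability $0$ on prompts $1,\dots,k$, and with probability $1/C_k$ on all others.

The objective separates over prompts. By Theorem 1, its maximum on a prompt with old success probability $s$ is $\varphi_k(s)$. Direct substitution shows that $\pi_k$ attains this value on every prompt except $k$. On that prompt it obtains $0$ instead of $1/C_k$. Its total error is therefore $\xi_k$.

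The always-good policy is $C$-covered and has return $1$. Also $C_KJ(\pi_K)=1-\sum_kC_k\xi_k$, which is equality in (8). ∎

> **Corollary 1 (Horizon-Free Convergence).** For a fixed range $[\ell,u]$, put $\rho=\max(\ell,1/u)$. In the setting of Theorem 3,
> $$J(\pi^*)-J(\pi_K)\le\mathcal E_C(\pi^*)+(C-1)\rho^K+\Big(K+\frac{C\rho}{1-\rho}\Big)\max_k\xi_k .$$
> If an optimal policy is $C$-covered and the updates are exact, then $J^*-J(\pi_K)\le(C-1)\rho^K$. If also $\ell=0$, then $\pi_K$ is optimal for all $K\ge\log_uC$.

*Proof.* Since $J(\pi_K)\le1$, inequality (8) implies
$$J(\pi^*)-J(\pi_K)\le\mathcal E_C(\pi^*)+(C_K-1)+\sum_kC_k\xi_k. \tag{9}$$
Let $m\in(0,1]$. If $\varphi(m)=um$, then $1/\varphi(m)-1\le(1/m-1)/u$. Otherwise $1/\varphi(m)-1=\ell(1-m)/\varphi(m)\le\ell(1/m-1)$. Thus $C_k-1\le(C-1)\rho^k$. Substituting in (9) gives the bound. When $\ell=0$, we have $C_k=\max(Cu^{-k},1)$, which gives the last claim. ∎

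## Appendix D: Sample Complexity of EpiClip

> **Theorem 4 (Sample Complexity).** Run Algorithm 1. Each class $\Pi_k$ may depend on earlier batches, but not on batch $k$. Assume that at every iteration:
>
> - $|\Pi_k|\le N$;
> - some member of $\Pi_k$ comes within $\alpha$ of the maximum of $\Phi^k_{\pi_{k-1}}$ over all policies;
> - $\pi_k$ comes within $\zeta$ of the empirical maximum over $\Pi_k$.
>
> Let $\beta\in(0,1)$ and $L=\log(2NK/\beta)$. With probability at least $1-\beta$, every policy $\pi^*$ satisfies
> $$\begin{aligned}
> J(\pi^*)-J(\pi_K)\le{}&\mathcal E_C(\pi^*)+\frac{C}{(1+\epsilon)^K}+\Big(K+\frac C\epsilon\Big)\Big(3\alpha+2\zeta+\frac{28L}n\Big)\\
> &+13\Big(K+\frac{3\sqrt C}\epsilon\Big)\sqrt{\frac{\epsilon L}n}.
> \end{aligned}$$
> In particular, let $\delta\in(0,1)$ and $K=\lceil\log_{1+\epsilon}(C/\delta)\rceil$, and suppose $\alpha+\zeta\le\delta/(K+C/\epsilon)$. Then $nK=\widetilde O\big(C\log(N/\beta)/(\epsilon^2\delta^2)\big)$ episodes give error at most $\mathcal E_C(\pi^*)+O(\delta)$.

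*Proof.* Condition on the first $k-1$ batches, and drop the index $k$ in Steps 1 and 2. For a candidate $\pi'$, let $\xi(\pi')$ be its population objective gap. Subtracting $R$ from the integrand does not change comparisons between candidates, and leaves
$$g=R\big(\min(Z,u)-1\big)-(2-R)(\ell-Z)_+\in[-2,1].$$

**Step 1 (Variance).** If $Z\ge1$, then $0\le g\le\min(Z-1,1)$. If $Z<1$, then $|g|\le2(1-Z)$. Hence $g^2\le(Z-1)_++4(1-Z)_+$. Since $\mathbb EZ\le1$, we have $\mathbb E(Z-1)_+\le\mathbb E(1-Z)_+$, so
$$\mathbb Eg^2\le5\,\mathbb E(1-Z)_+\le5\big(1-\ell+\mathbb E(\ell-Z)_+\big).$$
The quantity $\mathbb E(\ell-Z)_+$ is the objective with $\kappa=0$ minus the objective with $\kappa=1$. These objectives have the same maximum by Theorem 1. The quantity is therefore at most $\xi(\pi')$, and
$$\mathbb Eg^2\le5\big(1-\ell+\xi(\pi')\big).$$

**Step 2 (Concentration).** Let $\bar g$ be the sample mean of $g$. By Bernstein's inequality and a union bound, with probability at least $1-\beta/K$ all candidates satisfy
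$$|\bar g-\mathbb Eg|\le\sqrt{\frac{10(1-\ell+\xi(\pi'))L}n}+\frac{2L}n\le\frac{\xi(\pi')}2+\Delta,$$
where $\Delta=\sqrt{10(1-\ell)L/n}+7L/n$.

Compare the chosen policy $\hat\pi$ with a candidate $\pi^\circ$ of gap at most $\alpha$:
$$\xi(\hat\pi)-\xi(\pi^\circ)\le\zeta+2\Delta+\tfrac12\big(\xi(\hat\pi)+\xi(\pi^\circ)\big).$$
Rearranging and taking a union bound over iterations, with probability at least $1-\beta$ every $k$ satisfies
$$\xi_k\le3\alpha+2\zeta+\frac{28L}n+13\sqrt{\frac{(1-\ell_k)L}n}. \tag{10}$$

**Step 3 (Schedule).** With $m=m_{k-1}$, we have $\varphi_k(m)=m+\epsilon m(1-m)=m_k$. Thus $C_k=1/m_k$, and
$$C_k-1=(C_{k-1}-1)\frac{1-\epsilon m}{1+\epsilon-\epsilon m}\le\frac{C_{k-1}-1}{1+\epsilon}.$$
It follows that $C_k\le1+C(1+\epsilon)^{-k}$, and so
$$\sum_{k=1}^KC_k\le K+\frac C\epsilon,\qquad\sum_{k=1}^K\sqrt{C_k}\le K+\frac{\sqrt C}{\sqrt{1+\epsilon}-1}\le K+\frac{3\sqrt C}\epsilon .$$
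Also $C_k\sqrt{1-\ell_k}=C_k\sqrt{\epsilon/C_{k-1}}\le\sqrt{\epsilon C_k}$. Substituting (10) in (9) gives the stated bound.

For the last assertion, take $n$ of order $\big(C+\log^2(C/\delta)\big)L/(\epsilon\delta^2)$. ∎

**Discussion.**

1. **Closure.** If the environment is one of $N$ known candidates, let $\Pi_k$ contain one exact maximizer for each candidate. Then $\alpha=0$.
2. **Optimality.** For small $\delta$ and a small constant failure probability, finding a $\delta$-optimal arm among $C$ Bernoulli arms takes $\Omega(C/\delta^2)$ expected pulls in the worst case (Mannor and Tsitsiklis, 2004, Theorem 1). Their proof uses $O(C)$ instances, so our assumptions hold with $N=O(C)$, $\alpha=0$ and a uniform base policy. By Markov's inequality, sampling from a $\delta$-optimal policy gives an $O(\delta)$-optimal arm with high constant probability. The dependence on $C$ and $\delta$ is therefore optimal up to logarithms.
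3. **Fixed ranges.** Inequality (10) holds for any range with $u\le2$. With Corollary 1, it gives $\widetilde O(C^2\log N/\delta^2)$ episodes for a fixed range under the same assumptions. This includes the ordinary PPO objective with episode ratios and raw rewards.
4. **One large step.** Taking $\ell=0$ and $u=C$ in (2) gives a capped off-policy estimator of the kind studied by Bottou et al. (2013), which uses only base-policy data. Theorem 4 concerns small successive updates, each using data only from the current policy.

## Appendix E: Failure of Clipping with a Mean Baseline

Consider the environment of Section 5 with $[\ell,u]=[0.8,1.2]$. Let $\hat A=R-b$, where $b$ is the current expected return. This is the large-group limit of the group-relative advantage. The turn-level update of Hu et al. (2026) maximizes
$$\mathbb E\min\big(z_tM,\ \operatorname{clip}(z_t,\ell,u)M\big).$$
Here $z_t$ is the ratio at turn $t$, and $M$ is $\hat A$ times the ratios of the turns already updated in the current sweep.

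> **Proposition 1 (Loss of an Optimal Action).** Suppose the objectives are maximized exactly over tabular policies.
>
> 1. **(Turn level)** For every update order, $J(\pi_k)=0.25<J^*$ for all $k\ge1$.
> 2. **(Episode level)** Maximizing $\mathbb E\min(Z\hat A,\operatorname{clip}(Z,\ell,u)\hat A)$ gives $\pi_1(\text{safe})=0$. If later updates stay within the current support, then $J(\pi_k)\le0.275<J^*$ for all $k\ge1$.

*Proof.* Initially $b=0.23303125\in(0.2,0.25)$. A choice with old weight $x$ and new weight $y$ contributes a positive multiple of
$$a_+\min(y,ux)-a_-\max(y,\ell x),$$
where $a_\pm$ is the conditional mean of $(R-b)_\pm$. In the turn-level objective, the ratios in $M$ change the measure to the partly updated policy.

**Step 1 (Turn Level).** Suppose turn 3 is updated before turn 2. Its objective at $A$, as a function of the probability $y$ of *solve*, is proportional to
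$$(1-b)\min(y,0.012)+(0.3-b)(1-y).$$
The unique maximizer is $y=0.012$. So under any order, *solve* has probability at most $0.012$ when turn 2 is updated. At that time *try* has
$$a_+\le\tfrac12(0.012+0.1)+\tfrac12(0.1)=0.106.$$

The action *quit* has slope $1/2-b>0.25$ over its whole range, because $1.2\cdot\frac78>1$. The unique update is to quit always. From then on $b=1/4$, *quit* has positive advantage, and quitting always remains the unique maximizer.

**Step 2 (Episode Level).** Let $y$ be the weight of *try*, and optimize its allocation within $A$ and within $B$. Put $y_0=1.2/800$.

The resulting value in $A$ has slope $1-b>0.75$ on $[0,y_0]$, and slope at most $0.3-b<0.1$ afterward. The value in $B$ has slope at most $0.1$ everywhere. For $y\le0.8/16$, its unique optimal allocation is entirely to *gamble*, whose slope is $0.1(1-b)>0$, while *safe* has slope zero.

Averaging over $A$ and $B$, the slope of *try* exceeds $0.375$ before $y_0$ and is below $0.1$ afterward. The slope of *quit* lies in $(0.25,0.3)$. Hence $y=y_0$, and *safe* receives weight zero. Without *safe*, the best return is $\frac14(1+0.1)=0.275$. ∎

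**Discussion.** The backward induction of Hu et al. uses a first-order condition at every history. The objective of a later turn gives no weight to a history that an earlier turn has stopped reaching, so that condition says nothing there. Part 1 is an instance of this.

## Appendix F: Other Neighbourhoods

> **Proposition 2 (Necessity of Ratio Intervals).** Let $f:[0,\infty)\to[0,\infty]$ be convex and lower semicontinuous, with $f(1)=0$. Define
> $$\mathcal N_f(\pi)=\{\pi':p_{\pi'}\ll p_\pi,\ \mathbb E_\pi f(Z)\le1\}.$$
> Suppose that, for every environment and every $\pi$, the best return in $\mathcal N_f(\pi)$ equals the best return under the same constraint in $\mathcal B(\pi)$. Then the constraint $\mathbb E_\pi f(Z)\le1$ is equivalent to $Z\in I$ almost surely, for the interval $I=\{z:f(z)<\infty\}$.

*Proof.* Fix a strictly positive probability vector $p$. For $c\ge1$, the set
$$\mathcal K_c=\Big\{z\ge0:\ \sum_ip_iz_i=1,\ \sum_ip_if(z_i)\le c\Big\}$$
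is compact and convex.

Take $c>1$ and distinct rewards $r_i\in[0,1]$. With probability $1/c$, the environment offers one decision with rewards $r_i$ and base probabilities $p_i$. Otherwise it ends with reward $0$. The best return in $\mathcal N_f(\pi)$ is $c^{-1}\max_{\mathcal K_c}\sum_ip_iz_ir_i$.

The bandit $\mathcal B(\pi)$ has rewards $r_i/c$ and probabilities $p_i$. Its best return is $c^{-1}\max_{\mathcal K_1}\sum_ip_iz_ir_i$.

The two maxima agree by hypothesis. Continuity, positive scaling and addition of constants extend the equality to all real vectors $r$. Hence $\mathcal K_c$ and $\mathcal K_1$ have the same support function, and they are equal for every $c$. Thus $\sum_ip_if(z_i)\le1$ holds exactly when every $f(z_i)$ is finite. Apply this with $p$ the episode distribution of any policy, restricted to its support. ∎
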